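# A One-Comparison Proof of the Oracle Inequalities for the Multivariate Sparse Group Lasso

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the oracle inequalities of Li, Nan, and Zhu (2015) for the multivariate sparse group lasso with arbitrary, possibly overlapping, groups. The standard method uses one argument for the prediction and estimation errors and a second, based on optimality conditions, for the number of selected coefficients. We replace both by comparing the estimator with one explicit matrix. The result is a single bound on a weighted sum of the three quantities. It implies the three published bounds with the same assumptions, constants and probability. No derivative or subgradient is taken, and overlaps between groups need no separate treatment.

**Key words:** Convexity; High-dimensional data; Oracle inequalities; Overlapping groups; Restricted eigenvalue; Sparsity.

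## 1. Introduction

Regression coefficients in genomic studies are often sparse both individually and in groups. The lasso (Tibshirani, 1996) exploits the first kind of sparsity, the group lasso (Yuan and Lin, 2006) the second, and the sparse group lasso (Simon et al., 2013) both. Li, Nan, and Zhu (2015) extended the last method to multivariate responses and arbitrary groups of coefficients. Their main theoretical result, Theorem 2, bounds the prediction error, the $L_1$ estimation error and the number of selected coefficients. They attribute their method of proof to Bickel, Ritov, and Tsybakov (2009). Lounici et al. (2011) developed the same method for disjoint groups.

That method has two parts. The first compares the objective at the estimator with its value at the truth. The resulting "basic inequality" controls the two errors, which can be bounded together (Bühlmann and van de Geer, 2011, Theorem 6.1). The second part uses the Karush–Kuhn–Tucker (KKT) conditions to show that each selected predictor has a large inner product with the error in the fitted values. Squaring and summing these inner products then bounds the model size.

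Later work has refined the two parts separately. Koltchinskii, Lounici, and Tsybakov (2011), van de Geer (2014), and Bellec and Tsybakov (2016) obtained sharper error bounds from first-order optimality inequalities, and Yu and Jin (2026) gave error bounds for approximate solutions with disjoint groups. Those bounds do not include the model size. Belloni and Chernozhukov (2013) sharpened the model size bound for the lasso, again starting from the KKT conditions.

In this article, we remove the second part by changing the point at which the first is carried out. We compare the estimator with a weighted average of the truth and a slightly shrunken copy of the estimator. The number of selected coefficients then appears in the basic inequality itself, and all three bounds follow together.

## 2. Multivariate Linear Model and Group Structure

Let

$$Y=XB^*+W, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ is fixed, $B^*\in\mathbb R^{p\times q}$, and the $k$th column of $W$ is $N(0,\sigma_k^2I_n)$. The columns of $W$ may be dependent. Suppose that $X^{\mathrm T}X/n$ has unit diagonal, let $\psi_{\max}$ be its largest eigenvalue, and put $\sigma=\max_k\sigma_k$.

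For a matrix $B=(\beta_{jk})$, write $|B|_1=\sum_{jk}|\beta_{jk}|$, and let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ be the Frobenius norm and inner product. A group structure $\mathcal G$ is any finite family of sets of positions $jk$, with weights $\rho_g>0$. The groups may overlap and need not cover all positions. For a set $J$ of positions, $B_J$ is $B$ with the entries outside $J$ set to zero.

Let $M_1(B)$ be the number of nonzero entries of $B$. The true supports and their sizes are

$$J_1^*=\{jk:\beta^*_{jk}\ne0\},\qquad J_2^*=\{g\in\mathcal G:B^*_g\neq0\},\qquad r=|J_1^*|,\qquad s=|J_2^*|.$$

For a family $J_2\subseteq\mathcal G$, the norm of the collection $\{B_g:g\in J_2\}$ is

$$\|B_{J_2}\|_2=\Big(\sum_{g\in J_2}\|B_g\|_2^2\Big)^{1/2}. \tag{2}$$

The results of the next section are proved in full in Section 6.

## 3. The Comparison Method and Its Consequences

### 3.1. *The Comparison Matrix*

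For $\lambda>0$, the multivariate sparse group lasso estimator $\hat B$ is any minimizer of

$$\frac1{2n}\|Y-XB\|_2^2+\lambda|B|_1+\lambda\sum_{g\in\mathcal G}\rho_g\|B_g\|_2. \tag{3}$$

Put $V=X^{\mathrm T}W/n$. By (1), twice this objective differs by a constant from $Q(B)+R(B)$, where

$$Q(B)=\frac1n\|X(B-B^*)\|_2^2,\qquad R(B)=2\lambda|B|_1-2\langle V,B\rangle+2\lambda\sum_{g\in\mathcal G}\rho_g\|B_g\|_2.$$

Both functions are convex, and $\hat B$ minimizes their sum.

Let $S$ be the matrix of signs of $\hat B$, with $\operatorname{sgn}(0)=0$. Take any $\delta>0$ that exceeds no nonzero $|\hat\beta_{jk}|$, and set $\tau=\lambda/(2\psi_{\max})$ and $\varepsilon=\delta/(\delta+\tau)$. Since $(1-\varepsilon)\delta=\varepsilon\tau$, we can write one matrix in two ways:

$$\tilde B=(1-\varepsilon)\hat B+\varepsilon(B^*-\tau S)=(1-\varepsilon)(\hat B-\delta S)+\varepsilon B^*. \tag{4}$$

Geometrically, $\tilde B$ is the point where the diagonals of a trapezoid cross. Using the convexity of $Q$ along one diagonal and that of $R$ along the other gives the following lemma.

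**LEMMA 1.** *On the event $\mathcal E=\{\max_{jk}|V_{jk}|\le\lambda/2\}$,*

$$Q(\hat B)+\frac{\lambda^2}{4\psi_{\max}}M_1(\hat B)\le R(B^*)-R(\hat B). \tag{5}$$

Without the term in $M_1(\hat B)$, this is the usual basic inequality. The right side is unchanged, so the usual bound on it now controls the model size as well.

### 3.2. *Oracle Inequalities*

We use the restricted eigenvalue assumption of Li et al. (2015), written without denominators. Their $\kappa_1$ and $\kappa_2$ are the largest constants for which it holds.

**ASSUMPTION 1.** *There are $\kappa_1,\kappa_2>0$ with the following property. If $J_1$ is a set of at most $r$ positions, $J_2$ is a family of at most $s$ groups, and $\Delta\in\mathbb R^{p\times q}$ satisfies*

$$|\Delta_{J_1^c}|_1+2\sum_{g\notin J_2}\rho_g\|\Delta_g\|_2\le 3|\Delta_{J_1}|_1+2\sum_{g\in J_2}\rho_g\|\Delta_g\|_2, \tag{6}$$

*then $\kappa_i\|\Delta_{J_i}\|_2\le n^{-1/2}\|X\Delta\|_2$ for $i=1,2$.*

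**THEOREM 1.** *In the setting of Section 2, suppose that Assumption 1 holds. Let $\lambda=2\sigma A\{\log(pq)/n\}^{1/2}>0$ with $A>2^{1/2}$, and put*

$$K=\frac{r^{1/2}}{\kappa_1}+\frac{\big(\sum_{g\in J_2^*}\rho_g^2\big)^{1/2}}{\kappa_2}.$$

*With probability at least $1-(pq)^{1-A^2/2}$, every minimizer $\hat B$ of (3) satisfies*

$$\frac1n\|X(\hat B-B^*)\|_2^2+\lambda|\hat B-B^*|_1+\frac{\lambda^2}{4\psi_{\max}}M_1(\hat B)\le16\lambda^2K^2. \tag{7}$$

Keeping one term on the left at a time gives

$$\begin{aligned}
\frac1n\|X(\hat B-B^*)\|_2^2&\le16\lambda^2K^2,\\
|\hat B-B^*|_1&\le32\sigma A\Big(\frac{\log(pq)}n\Big)^{1/2}K^2,\\
M_1(\hat B)&\le64\psi_{\max}K^2.
\end{aligned}$$

The first and third bounds are exactly those of Li et al. (2015, Theorem 2). Their second bound has the additional factor $(c+2)/(1+\rho)$, where $c\ge0$ measures the largest overlap at a coefficient and $\rho=\min\{1,\rho_g:g\in\mathcal G\}$. This factor is at least one, so their theorem follows in full. (Their theorem prints the error covariance as $\sigma_kI_n$. We use $\sigma_k^2I_n$, as their model does.)

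## 4. Two Examples

Neither example is needed for the proof. In both, $X^{\mathrm T}X/n=I_p$, so the loss in (3) is $\|B-B^*-V\|_2^2/2$ up to a constant.

### 4.1. *Equality in the Lemma*

Suppose that there are no groups, every nonzero $\beta^*_{jk}$ exceeds $\lambda/2$, and every $V_{jk}$ equals $\lambda/2$. Soft thresholding gives $\hat\beta_{jk}=\beta^*_{jk}-\lambda/2$ on $J_1^*$ and zero elsewhere. Each term on the left of (5) is then $r\lambda^2/4$, and the right side is $r\lambda^2/2$. The constant $1/4$ in Lemma 1 therefore cannot be increased.

### 4.2. *The Norm for Overlapping Groups*

Li et al. (2015) define $\Delta_{J_2}$ as a collection of projections, one for each group. Accordingly, (2) counts a coefficient once for each group in $J_2$ containing it. Their theorem would be false if each coefficient were counted only once.

To see this, take $q=1$, $p=26$, $A=2$, $B^*=(30\lambda,0,\ldots,0)^{\mathrm T}$, and the 25 groups $\{1,j\}$, $j\geq 2$, with unit weights. Counting once would give $\kappa_1=\kappa_2=1$ and $K=6$, so the prediction bound would read $\|\hat B-B^*\|_2\le24\lambda$. On $\mathcal E$, however, setting a nonzero $\beta_j$ with $j\ge2$ to zero lowers the objective. Hence $\hat\beta_j=0$ for $j\ge2$, and $\hat\beta_1=\beta_1^*+V_1-26\lambda$. The error is thus at least $25.5\lambda$ on $\mathcal E$, which has probability at least $25/26$ by Section 6.2.

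## 5. Discussion

Table 1 compares our proof with the simplest earlier route we know to all three bounds. We have not seen the web supplement of Li et al. (2015). The comparison is with the method they name, as written out by Lounici et al. (2011, Lemma 3.1 and Theorem 3.1).

**Table 1.** *Steps in the two proofs*

| Step | Standard method | Present proof |
|---|---|---|
| Noise | Union bound | Same |
| Minimality of $\hat B$ | Used twice: at $B^*$ and in the KKT conditions | Used once, at $\tilde B$ |
| Subdifferential of the penalty | Computed | Not used |
| Model size | Separate lower and upper bounds on $X^{\mathrm T}X(\hat B-B^*)$ | A term of the basic inequality |
| Conclusion | Prediction bound, substituted into two further inequalities | The single inequality (7) |

The union bound and the use of Assumption 1 are standard and follow Bickel et al. (2009). Our contribution is the comparison (4) and its use to carry the model size through that argument. We do not know of an earlier use of it, but it has close relatives. Moving a short distance from a minimizer along a segment is the usual proof of a variational inequality (van de Geer, 2014, Lemma 8.1). Evaluating a smooth loss at a shifted point underlies the gradient inequalities of Nesterov (2004, Theorem 2.1.5) and Xiao and Zhang (2014, Lemma 1). The latter, combined with the KKT conditions, would give a longer derivation of (5). Bellec (2025) uses a sign vector and a perturbed lasso error within a KKT argument to bound the risk.

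The proof of Lemma 1 uses only two properties of the group penalty: it is convex, and it does not increase when entries shrink toward zero. This explains why overlaps play no role. It also shows that the lemma holds with any other penalty having these properties in place of the group penalty, such as a sum of groupwise maximum norms.

## 6. Supplementary Materials: Proofs

### 6.1. *Proof of Lemma 1*

Write $M=M_1(\hat B)=|S|_1=\|S\|_2^2$. Then

$$Q(B^*-\tau S)\le\tau^2\psi_{\max}M=\tau\lambda M/2,\qquad R(\hat B-\delta S)\le R(\hat B)-\delta\lambda M.$$

For the second inequality, note that subtracting $\delta S$ lowers each nonzero $|\hat\beta_{jk}|$ by $\delta$. The $L_1$ term of $R$ therefore falls by $2\delta\lambda M$, the linear term rises by at most $\delta\lambda M$ on $\mathcal E$, and no group norm rises.

Apply the convexity of $Q$ to the first expression in (4) and that of $R$ to the second. Since $(1-\varepsilon)\delta=\varepsilon\tau$,

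$$Q(\hat B)+R(\hat B)\le Q(\tilde B)+R(\tilde B)\le(1-\varepsilon)\{Q(\hat B)+R(\hat B)\}+\varepsilon\{R(B^*)-\tau\lambda M/2\}.$$

Rearranging and dividing by $\varepsilon$ gives (5), because $\tau\lambda/2=\lambda^2/(4\psi_{\max})$. ∎

### 6.2. *Proof of Theorem 1*

Each $V_{jk}$ is centered normal with variance at most $\sigma^2/n$. The standard normal tail bound $P(|Z|>x)\le e^{-x^2/2}$, valid for $x\ge0$, gives

$$P(\mathcal E^c)\le pq\exp\{-n\lambda^2/(8\sigma^2)\}=(pq)^{1-A^2/2}.$$

Work on $\mathcal E$. Take $\Delta=\hat B-B^*$ and $J_i=J_i^*$, and let $u$ and $v$ be the left and right sides of (6). We have $2\langle V,\Delta\rangle\le\lambda|\Delta|_1$. Apply the triangle inequality to the entries in $J_1$ and the groups in $J_2$. Since $B^*$ vanishes on all other entries and groups,

$$\begin{aligned}
\frac{R(B^*)-R(\hat B)}{\lambda}&\le|\Delta|_1+2|\Delta_{J_1}|_1-2|\Delta_{J_1^c}|_1+2\sum_{g\in J_2}\rho_g\|\Delta_g\|_2-2\sum_{g\notin J_2}\rho_g\|\Delta_g\|_2\\
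&=v-u.
\end{aligned}$$

The left side is nonnegative by Lemma 1, so (6) holds.

Let $T$ be the left side of (7). Lemma 1, the Cauchy–Schwarz inequality and Assumption 1 give

$$T\le\lambda(v-u+|\Delta|_1)\le4\lambda\Big(|\Delta_{J_1}|_1+\sum_{g\in J_2}\rho_g\|\Delta_g\|_2\Big)\le4\lambda K\,Q(\hat B)^{1/2}\le4\lambda K\,T^{1/2}.$$

Hence $T\le16\lambda^2K^2$. ∎

*Remark.* Li et al. (2015) also mention entrywise tuning parameters $\lambda_{jk}$, without stating the resulting bounds. For $\lambda_{jk}=\lambda\omega_{jk}$ with $\omega_{jk}\ge1$, replace $|B|_1$ by $\sum\omega_{jk}|\beta_{jk}|$ in (3), (6), (7) and $R$, and replace $r^{1/2}$ in $K$ by $(\sum_{jk\in J_1^*}\omega_{jk}^2)^{1/2}$. The $L_1$ term in Section 6.1 then falls by at least $2\delta\lambda M$, and Section 6.2 applies verbatim with the weighted norm.
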